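# Dynamics of interacting loops in delayed mean-field networks: a negative loop and one other can be tuned to approximate any return map

Claude

*Autonomous unpublished manuscript*

## Abstract

Oscillations in mean-field models of the basal ganglia are usually attributed to single feedback loops, although some appear to need several loops at once. This study asks how far the anatomy of such a model, meaning its signed graph of connections, restricts its dynamics. Populations have increasing response functions, constant delays, and low-pass filters of order at least two, and the anatomy is strongly connected. Two restrictions are known: without a negative loop there is no stable rhythm, and a single negative loop obeys the Poincaré–Bendixson theorem. Here it is shown that every other anatomy can approximate any smooth map of a ball, of any dimension, as a return map. The approximation is in $C^1$, with strong contraction in all remaining directions, and no populations are added. The connection strengths, constant inputs, and two delays are chosen, and the logistic response of one population is changed by an arbitrarily small amount in the uniform norm, remaining smooth and strictly increasing. Two loops thus suffice for attracting tori of every dimension and chaotic attractors with any number of unstable directions. The construction needs long delays and fine tuning, and the prescribed dynamics appear as a small modulation of a slow rhythm.

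## 1. Introduction

Parkinson's disease is accompanied by enhanced rhythms near 5 and 20 Hz in the basal ganglia-thalamocortical system (BGTCS). Explanations of these rhythms usually name a loop, and compare its frequency and phase relationships with experiment. In a nine-population mean-field model, van Albada et al. (2009) traced the slower rhythm to the indirect loop in this way. They also found oscillations that they could assign to no single loop, and limit cycles that combine both frequencies. They concluded that interactions between circuits must be considered alongside localized pacemakers.

This raises the question of what an interaction between loops can add. Connections and their signs are known much better than connection strengths or response functions, so one would like an answer in terms of the anatomy. A natural expectation is that complexity grows gradually, with two loops giving two rhythms, and high-dimensional activity requiring many loops or many populations.

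The purpose of this paper is to show that there is no such gradation when the strengths, two delays, and one sigmoid can be adjusted. A strongly connected anatomy has no negative loop, or consists of one negative loop, or can approximate every smooth finite-dimensional map as a return map. In the last case the negative loop acts as a clock, and a weak second loop makes the potential ring before each switch of the clock. Each extremum of the ringing then behaves as a separate neuron, whose response is set by the shape of the sigmoid near the extreme value.

Section 2 reviews the connectivity and earlier results. Section 3 gives the equations and the classification. The clock and its responses are derived in Sec. 4, and are used in Sec. 5 to realize a prescribed map. Section 6 discusses the outcomes and their limitations.

## 2. Background

### 2.1 Functional connectivity

An *anatomy* is a finite directed graph whose vertices are populations, and whose edges are connections marked excitatory or inhibitory. Self-connections and parallel connections are allowed. A *loop* is a simple directed cycle, and it is *negative* if it has an odd number of inhibitory connections. The anatomy is *strongly connected* if every population can be reached from every other.

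The BGTCS of van Albada et al. (2009) is strongly connected. Its indirect and hyperdirect loops are negative, as is the loop between the subthalamic nucleus (STN) and the external pallidum (GPe). Its direct loop, and the loop between cortex and relay nuclei, are positive.

### 2.2 Overview of earlier results

*No negative loop.* Thomas (1981) proposed that sustained oscillations require a negative loop. For the present equations this follows from the theory of monotone systems (Hirsch, 1988; Smith, 1995). Zang et al. (2023) proved a version for threshold-linear cycles, and used it to list candidate oscillators in the basal ganglia.

*One negative loop.* Mallet-Paret and Smith (1990), and for delayed loops Mallet-Paret and Sell (1996), proved a Poincaré–Bendixson theorem. In a cyclic system with strictly monotone interactions, a limit set of a bounded solution that contains no steady state is a periodic orbit. Monotonicity is essential, since nonmonotone negative feedback can be chaotic (Lani-Wayda and Walther, 1996).

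*Several loops.* Chaos was found numerically with several delayed negative loops by Glass and Malta (1990), and with two by Bastos de Figueiredo et al. (2002). Arbitrary dynamics can be approximated by networks whose size is allowed to grow (Funahashi and Nakamura, 1993; Vakulenko, 2000). They can also be realized in delay equations with unrestricted nonlinearities, using a number of delays that grows with the dimension (Rybakowski, 1994; Faria and Magalhães, 1995). We know of no such theorem for a fixed graph with monotone responses and constant delays.

*Time multiplexing.* The idea of treating different instants in a delay loop as different neurons is taken from Appeltant et al. (2011) and Stelzer et al. (2021). The latter fold a deep network into one neuron, using externally modulated gains and $2N-1$ loops for fully connected layers of width $N$. Here there are two loops, their strengths are constant, and the network must generate its own timing.

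## 3. Dynamical equations

Section 3.1 gives the model, and Sec. 3.2 the main result. In Sec. 3.3 the problem is reduced to two loops, whose parameters are fixed in Sec. 3.4.

### 3.1 Basic equations

Population $a$ has potential $V_a$, firing rate $S_a(V_a)$, and filtered output $Z_a$, with
$$
D_aZ_a=S_a(V_a),\qquad V_a(t)=I_a+\sum_b\nu_{ab}Z_b(t-\tau_{ab}). \tag{1}
$$
The sum runs over the connections into $a$. The strengths $\nu_{ab}$ are nonzero and have the signs given by the anatomy, the delays $\tau_{ab}\ge0$ are constant, and $I_a$ is a constant input. The filters are
$$
D_a=\prod_{j=1}^{n_a}\Big(1+\frac1{\alpha_{aj}}\frac{d}{dt}\Big),\qquad n_a\ge2,\quad\alpha_{aj}>0 .
$$
A *sigmoid* $S_a$ is a bounded smooth function with positive derivative. The standard example is the logistic function
$$
S_a(V)=\tfrac12S_a^{\max}\Big[1+\tanh\frac{V-\theta_a}{2\sigma'}\Big]. \tag{2}
$$
To obtain the spatially uniform equations of van Albada et al. (2009), take each $D_a$ to be their dendritic operator $D_{\alpha\beta}$, multiplied by $(1+\gamma_e^{-1}d/dt)^2$ for cortical excitatory cells, and put $\phi_a=D_{\alpha\beta}Z_a$. Bounded solutions on the whole time axis then correspond one to one.

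A state consists of the histories of the $Z_a$ in $H^1[-\tau_{\max},0]$, together with their present derivatives of orders $1,\dots,n_a-1$.

### 3.2 Classification of anatomies

A *box* in an affine Banach space is the set $|z|\le1$, $\|w\|\le1$ in some affine coordinates $(z,w)\in\mathbb R^d\times W$, where $W$ is a Banach space. Let $F$ be a smooth map from the closed unit ball of $\mathbb R^d$ to $\mathbb R^d$. A map *$\varepsilon$-realizes* $F$ if, on some box and in its coordinates, it differs by less than $\varepsilon$ in $C^1$ from
$$
(z,w)\mapsto(F(z),0).
$$

**Theorem.** *Fix a strongly connected anatomy and the filters $D_a$. Exactly one of the following cases occurs.*

(a) *There is no negative loop. Then, for all parameters and sigmoids, no nonconstant periodic orbit of (1) is asymptotically stable.*

(b) *The anatomy is a single negative loop. Then, for all parameters and sigmoids, every limit set that contains no steady state is a periodic orbit.*

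(c) *There is a negative loop and a connection outside it. Let delays and logistic functions (2) be given, and let $d$, $F$, and $\varepsilon>0$ be arbitrary. Then one can*

- *choose the strengths, with the prescribed signs, and the constant inputs;*
- *change two of the delays; and*
- *replace one logistic function by a sigmoid that has the same limits and differs from it everywhere by less than $\varepsilon$,*

*so that the first-return map of (1) to a box in a transverse hyperplane $\varepsilon$-realizes $F$. If $F$ leaves the open unit ball, returns are counted in the box with the bound on $z$ removed.*

The two connections and the population in (c) depend only on the anatomy.

Cases (a) and (b) are the known results of Sec. 2.2, once each filter is written as a chain of first-order equations. In (a), changing the signs of some variables makes the system cooperative. In (b), shifting the time of each variable gathers the delays on one connection (cf. Lücken et al., 2013). The rest of the paper proves (c).

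**Corollary.** *Let $F_0$ be a smooth diffeomorphism of a closed manifold. In case (c), with the same adjustments, the return map has an attracting invariant $C^1$ copy of that manifold, on which it is arbitrarily $C^1$-close to $F_0$. In particular, the anatomy supports any finite number of coexisting stable limit cycles, attracting invariant tori of every dimension, and hyperbolic chaotic attractors with any number of unstable directions.*

*Proof.* Embed the manifold in the open unit ball of some $\mathbb R^d$. Near it, let $F$ be the tubular projection followed by $F_0$. The model map sends all normal directions and all of $W$ to zero. The graph transform (Hirsch et al., 1977) therefore gives the invariant manifold for every sufficiently $C^1$-close map. The closeness needed depends on $F$, and not on $W$.

For the three examples, take a circle diffeomorphism with many hyperbolic sinks, a translation of a torus, and a hyperbolic toral automorphism. The last is structurally stable. ∎

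### 3.3 Reduction to two loops

Let $C_1$ be a negative loop. By strong connectivity, some connection outside $C_1$ starts on $C_1$. Follow it and a shortest path back to $C_1$, and call the endpoint population $0$. Closing this path along $C_1$ gives a second loop $C_2$ through $0$. The union of $C_1$ and $C_2$ contains no other loops. Each has a connection not shared with the other, and we use these to set the total loop delays $\tau_1,\tau_2$ to any large values.

The *reduced network* has $I_a=0$, responses $S_a(V)=V$ for $a\ne0$, and a sigmoid $S_0=S$. Strengths off the two loops are zero. Those on the loops have the prescribed signs, with product $-1$ on $C_1$ and $(-1)^{k+1}\kappa$ on $C_2$. Here $\kappa>0$, and
$$
k=2\ \text{ if $C_2$ is negative},\qquad k=3\ \text{ if $C_2$ is positive}.
$$
Its periodic solutions correspond, through $x=V_0$, to those of
$$
x=R*S(x),\qquad R(t)=-K_1(t-\tau_1)+(-1)^{k+1}\kappa K_2(t-\tau_2), \tag{3}
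$$
where $K_i$ is the impulse response of all the filters on $C_i$ in series.

It suffices to realize $F$ in the reduced network, with $S(-\infty)=-S(\infty)$ and $S(x)$ uniformly close to $\tanh(x/\rho)$ for some $\rho>0$. To see this, replace the linear responses by $\beta^{-1}\tanh(\beta V)$, and give the remaining connections strengths $\pm\beta$. As $\beta\to0$ the right-hand side converges in $C^1$ on bounded sets, and so does the return map. Increasing affine changes of each $V_a$ and $Z_a$ then give (1) and (2). They preserve the signs of the strengths and produce the inputs $I_a$.

### 3.4 Parameter choices

Each $K_i$ is a convolution of $n\ge2$ exponential densities. It is Lipschitz, its derivative has bounded variation, and it is positive exactly on $(0,\infty)$. On that half-line $K_i'$ is an exponential polynomial with at most $n-1$ real zeros, of which $n-2$ lie at the origin. Hence $K_i$ has a single positive critical point $\mu_i$, and $K_i''(\mu_i)<0$.

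Let $\lambda_0$ be the median of $K_1$. Fix $\sigma=10(\lambda_0+\mu_2)$, and fix a margin $0<\gamma<\frac1{10}\min(1,\lambda_0,\mu_1,\mu_2)$ such that $K_2''<0$ within $2\gamma$ of $\mu_2$. Put
$$
m=1-\kappa,\qquad r(t)=K_1(t+\lambda)-\kappa K_2(t+\sigma),\qquad Q_0(t)=-2\int_{-\infty}^tr ,
$$
where $\lambda=\lambda_0+O(\kappa)$ is determined by $Q_0(0)=-m$. The following hold for small $\kappa$.

(I) We have $r'>0$ on $(\mu_2-\sigma,\,4\gamma-\lambda]$, and $r>0$ on $[\gamma-\lambda,1]$. Thus $Q_0$ has a unique global maximum, at a point $t_0\in(-\lambda,\gamma-\lambda)$, and is positive on $(-\sigma,t_0]$.

(II) The function $-m-Q_0(t)$ has the sign of $t$ and modulus at least $c\min(|t|,1)$ for some $c>0$. Its value at $t=1$ is less than $m$.

(III) At any zero of $r$ in $[0,\infty)$ we have $Q_0\ne-2m$. There are $\alpha>0$ and $l\ge0$ such that $K_i(t)\le C(1+t)^le^{-\alpha t}$ for $t\geq 0$, while $|r|\ge ce^{-\alpha t}$ and $|r'|\le C|r|$ for large $t$. These bounds are uniform under small changes of $\lambda$.

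Properties (I) and (II) follow from the shapes of the $K_i$ and comparison with $\kappa=0$. For (III), the leading terms of the kernels show that $K_2(t+\sigma)/K_1(t+\lambda)$ is either bounded on $[0,\infty)$ or eventually increases to infinity. In the first case $r\ge K_1(\cdot+\lambda)/2$ there. In the second, $r$ has one zero and is negative afterward, so that $Q_0+2m=2\int_t^\infty r<0$ at this zero.

Finally, for a small parameter $\rho$ we take
$$
H=(\ln\rho)^2,\qquad\tau_1=H-\lambda_\rho,\qquad\tau_2=kH-\sigma , \tag{4}
$$
with $\lambda_\rho\to\lambda$ determined below. Quantities smaller than every power of $\rho$, such as $e^{-cH}$, are called *negligible*. Positive constants $c,C$ are independent of $\rho$.

## 4. A carrier rhythm and its responses to transient stimuli

In Sec. 4.1 we construct a limit cycle with any given number of extrema. Section 4.2 derives its linear response to impulses at these extrema. Section 4.3 shows that a small change of the sigmoid makes the network deliver such impulses itself.

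### 4.1 A limit cycle with ringing

**Lemma 1.** *Fix $M$ and a small $\kappa$. For small $\rho$ there are an odd sigmoid $S(x)=\tanh(x/\rho)+O(\rho)$, a number $\lambda_\rho\to\lambda$, and a solution $x^*$ of (3) with $x^*(t+H)=-x^*(t)$, having the following properties.*

(i) *We have $x^*(0)=0$, and $x^*+m+Q_0\to0$ in $C^1[-H/2,H/2]$. On this interval $S'(x^*(t))\le C\rho$ for $|t|\ge\rho^{1/2}$.*

(ii) *There are $M$ nondegenerate extrema, whose times tend to $s_1<\dots<s_M<-\sigma$. The gaps $s_{p+1}-s_p$ lie within $\gamma$ of $\sigma-\mu_2$.*

(iii) *The value of $x^*$ at each of these extrema tends to $-m$, and is taken at no other critical point in a period.*

*Proof. Choice of the sigmoid.* Starting from $Q_0$, we define profiles $Q_j$ and peak times $t_j$ inductively. Put $\bar t_0=\infty$, $\bar t_1=-\sigma$, and $\bar t_j=t_{j-1}$ for $j\ge2$. Let $t_j$ be the unique maximum point of $Q_j$ on $t\le\bar t_j$.

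Choose $0<a_j<Q_j(t_j)$ so that $\{t\le\bar t_j:Q_j(t)\ge a_j\}$ lies in $(t_j-\gamma,t_j+\gamma)$. Let $\psi_j$ be smooth, nondecreasing, zero exactly on $(-\infty,a_j]$, and eventually constant. Set
$$
q_j=\psi_j(Q_j)\,1_{t\le\bar t_j},\qquad Q_{j+1}=-r*q_j,
$$
with $\psi_j$ scaled so that $\int q_j=1$. Write $t_{-1}=\gamma$ and $c_j=t_{j-1}-\sigma$.

For $j\ge1$, $Q_j$ is an average of translates of $-r$ over an interval of length $2\gamma$, and $q_{j-1}$ has some mass to the left of $t_{j-1}$. For $j\ge2$, property (I) and the choice of $\gamma$ therefore give the following shape:

- $Q_j$ is nonnegative and nondecreasing up to $c_j$, and $Q_j,Q_j'>0$ on $[c_j,t_j)$;
- $|t_j-c_j-\mu_2|<\gamma$ and $Q_j''(t_j)<0$;
- at each point of $(t_j,t_{j-1}]$, either $Q_j'<0$ or $Q_j<0$.

Likewise $Q_1$ is unimodal on $(-\infty,c_0]$ and positive on $[c_1,c_0]$, and $c_1<t_1\le-\sigma$. Thus all the maxima are unique. The choice of $\sigma$ gives $t_j+3\gamma<c_{j-1}$ for $j\ge2$.

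Define
$$
s(e)=\sum_{j=0}^M(-\rho)^{j+1}\psi_j\big((-1)^{j+1}e/\rho^j\big),
$$
$$
S(x)=[1-s(\infty)]\tanh(x/\rho)+s(m+x)-s(m-x).
$$
Then $|s|\le C\rho$, $0\le s'\le C\rho$, and $s(e)=0$ for $|e|\le c\rho^M$.

*Existence.* For antiperiodic $y=S(x)$, Eq. (3) reads $x=r_\rho*y$, where $r_\rho$ is $r$ with $\lambda_\rho$ in place of $\lambda$. Consider the continuous antiperiodic functions $y$ with $|y|\le2$ and
$$
|y(t)-\operatorname{sgn}t|\le\rho^{1/2}\quad\text{for }\rho^{1/2}\le|t|\le H/2 .
$$
For each there is a unique $\lambda_\rho$ near $\lambda$ with $(r_\rho*y)(0)=0$, because $K_1(\lambda)>0$. Moreover $\lambda_\rho-\lambda=O(\rho^{1/2})$, and $r_\rho*y=-m-Q_0+O(\rho^{1/2})$ in $C^1[-H/2,H/2]$.

By (II), $y\mapsto S(r_\rho*y)$ maps this closed convex set into itself. The map is continuous and compact, so Schauder's theorem gives a solution satisfying (i).

*A quiet interval.* Put $e=x^*+m=r_\rho*(y+1)$. On $[\gamma-H,-\gamma]$ we have $y+1=s(e)$ up to a negligible error, and $|s(e)|\le C\rho|e|$. The kernel $r_\rho$ vanishes to the left of $-\sigma$ and decays exponentially. A bound for $e$ on a subinterval therefore improves by a factor $C\rho$, up to a negligible error, when the subinterval is shortened by $\sigma$ on the right and a small fixed fraction of $H$ on the left.

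After $M+1$ such steps $|e|\le C\rho^{M+1}$, so $s(e)=0$. One more step shows that $e$ is negligible on $[-2H/3,-H/3]$.

*The ringing.* Write $e_j=(-1)^{j+1}e$. For $0\le j\le M$ put $y_j=\psi_j(e_j/\rho^j)$ on $t\ge-2H/3$, and zero earlier. Put $y_{-1}=y+1-s(e)\ge0$ on $t\ge-\rho^{2/3}$, and zero earlier. Then on $[-H/2,c_0]$,
$$
e=\sum_{j=-1}^M(-\rho)^{j+1}\,r_\rho*y_j , \tag{5}
$$
up to an error that is negligible in $C^2$. We prove two statements by induction.

$(\mathrm A_j)$, for $0\le j\le M$: on $t\le t_{j-1}$, the function $y_j$ vanishes outside $(t_j-\gamma,t_j+\gamma)$ and tends to $q_j$ in $L^1$.

$(\mathrm B_j)$, for $1\le j\le M+1$: on $[-H/2,c_{j-1}]$,
$$
e_j=\rho^j[Q_j+o(1)]-\Theta_j,\qquad\Theta_j=\kappa\rho^{j-1}K_2(\cdot+\sigma)*y_{j-2}. \tag{6}
$$
Here $\Theta_j,\Theta_j'\ge0$, and the error is small in $C^1$. For $j\ge2$ it is also small in $C^2$ near $t_j$, and $\Theta_j=0$ for $t\le c_{j-1}-\gamma$.

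Statement $(\mathrm A_0)$ follows from (i). Suppose $(\mathrm A_i)$ holds for all $i<j$. For $t\le c_{j-1}$, the convolutions in (5) involve only times up to $t_{j-2}$. Their terms contribute to $e_j$ as follows.

- Those with $i\ge j$ are $O(\rho^{j+1})$ in $C^2$.
- The term $i=j-1$ gives $\rho^j[Q_j+o(1)]$, by $(\mathrm A_{j-1})$. Near $t_j$, for $j\geq2$, it involves only the smooth part of $K_2$.
- The term $i=j-2$ gives $-\Theta_j$. It involves $K_2$ only on $[0,2\gamma]$, where $K_2$ increases.
- Those with $i<j-2$ vanish.

This proves $(\mathrm B_j)$. Note that $\Theta_1=O(\rho^{4/3})$ for $t\le-\sigma$, whereas $\Theta_1$ has a positive limit at each $t\in(-\sigma,c_0]$.

Equation (6) now gives $(\mathrm A_j)$ on $t\le c_{j-1}$. On the remaining interval $[c_{j-1},t_{j-1}]$ we have $e_{j-1}>0$, by (i) if $j=1$ and by $(\mathrm B_{j-1})$ otherwise. Hence $y_j=0$ there, which completes the induction.

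For $2\le j\le M+1$, Eq. (6) gives exactly one critical point near $t_j$. It is nondegenerate, and there
$$
e_j=\rho^j[Q_j(t_j)+o(1)]. \tag{7}
$$
Putting $s_p=t_{M+2-p}$ proves (ii).

*Other critical points before the switch.* On $[-H/2,c_{M+1}]$, Eq. (6) shows that $|e|$ is smaller than all the values (7).

On $[c_j,c_{j-1}]$ with $j\ge2$, the shape of $Q_j$ and the signs of $\Theta_j,\Theta_j'$ show that any further critical point has $e_j\le-c\rho^j$. Together with $(\mathrm B_{j-1})$, this gives
$$
c\rho^j\le e_{j-1}\le\rho^{j-1}[Q_{j-1}(c_{j-1})+o(1)].
$$
Such a value differs from each of (7) in sign or in size.

On $[c_1,c_0]$, suppose that $|e|\le\rho^{3/2}$. Then $c\rho\le\Theta_1\le C\rho$, which forces $t+\sigma\to0$. Since $K_2(t)\le CtK_2'(t)$ on $[0,2\gamma]$, we have $\Theta_1\le C(t+\sigma+\rho^{2/3})\Theta_1'$. Hence $\Theta_1'/\rho\to\infty$ and $e'\ne0$.

On $[c_0,0]$, all critical points tend to $t_0$, where $|e|\ge c$.

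*Critical points after the switch.* On $[0,H/2]$ we have $x^*\ge0$. By antiperiodicity, it remains to show that at a critical point $|x^*-m|$ is either at least $c$ or $o(\rho^{M+1})$. On bounded intervals this follows from (i) and (III).

For large $t$, use $\dot x^*=r_\rho*[S'(x^*)\dot x^*]$ and the weight $\omega(t)=\min(1,e^{-\alpha t})+\rho^{M+3}$ on $[-H/2,H/2]$. The function in brackets is nonnegative on $|t|\le\rho^{1/2}$, with integral $2+o(1)$. Elsewhere in the interval it is bounded by $C\rho|\dot x^*|$. Contributions from outside are negligible, because of the quiet intervals.

Convolution with $|r_\rho|$ on this interval has $\omega$-weighted norm at most $CH^{l+1}$. Hence $|\dot x^*|\le CH^l\omega$, and beyond a fixed time
$$
\dot x^*=[2+o(1)]\,r_\rho+O(\rho^{1/2}\omega).
$$
By (III), a critical point there must have $e^{-\alpha t}\le\rho^{M+3}$. Integrating back from $H/2$, where $x^*-m$ is negligible, gives $|x^*-m|\le CH^{l+1}\rho^{M+3}$. This proves (iii). ∎

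### 4.2 Linear responses

We call the extrema in Lemma 1 *gates*, and the interval $nH+[1-H,1]$ *layer* $n$. In formulas at finite $\rho$, the symbol $s_p$ denotes the actual gate time. A perturbation $\xi$ of $x^*$ has *readings*
$$
\xi_{n,p}=(-1)^n\xi(nH+s_p).
$$
An *emission* $y$ from gate $p$ in layer $n$ is a forcing term $(-1)^ny\,\delta(t-nH-s_p)$ in the linearized equation for $Z_0$. Let $(\Gamma_j)_{qp}$ be the reading at gate $q$ due to a unit emission from gate $p$, made $j$ layers earlier. The delays imply $\Gamma_0=0$.

Let $X^*$ be the state of the carrier at time $1-H$. At that time $\dot Z_0\ne0$, since $Z_0$ is close in $C^1$ to a filtered square wave. By (II), $x^*$ is not then at a gate value. Our transverse hyperplane is $X^*+Y$, where $Y$ consists of the states with $Z_0(0)=0$. Let $U$ be the linearized evolution over time $2H$, followed by projection onto $Y$ along $\dot X^*$.

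**Lemma 2.** *For small $\kappa$ and $\rho$, the spectral radius of $U$ is at most $1/4$, and the readings of every linearized solution are $O(2^{-n})$. As $\rho\to0$,*
$$
\sup_j2^j|\Gamma_j-\Gamma_j^0|\to0 .
$$
*Here $\Gamma^0_1=A$, $\Gamma^0_k=-B$, the other $\Gamma^0_j$ vanish, and*
$$
A_{qp}=K_1(\lambda+s_q-s_p),\qquad B_{qp}=\kappa K_2(\sigma+s_q-s_p). \tag{8}
$$

Both matrices have constant diagonals. The spacing of the gates gives
$$
A_{qp}>0\iff q\ge p,\qquad B_{qp}>0\iff q\ge p-1. \tag{9}
$$

*Proof.* The gain $G=S'(x^*)$ has period $H$. A linearized solution satisfies $\xi=\xi_{\rm free}+R*(G\xi)$, with the convolution starting at time $1-H$. The free term comes from an acyclic network of filters, and decays at an exponential rate independent of $\rho$.

Form the generating function $\sum_n(-\zeta)^n\xi(nH+t)$ for $t\in[1-H,1]$. Convolution with $R$ becomes an integral operator $\mathcal R(\zeta)$, with difference kernel
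$$
\hat R(\zeta;t)=\sum_{j\ge0}(-\zeta)^jR(jH+t).
$$
For $|\zeta|\le3$ this kernel is bounded and Lipschitz, uniformly in $\rho$. It converges, locally uniformly in $t$, to
$$
\hat R^0(\zeta;t)=\zeta K_1(t+\lambda)-\kappa\zeta^kK_2(t+\sigma).
$$

By Lemma 1(i), $G\,dt$ has mass $1/r(0)+o(1)$ on $|t|\le\rho^{1/2}$, and mass $O(\rho H)$ on the rest of the layer. On Lipschitz functions, $\mathcal R(\zeta)G$ therefore differs by $o(1)$ in norm from the rank-one operator $\xi\mapsto\hat R(\zeta;\cdot)\xi(0)/r(0)$. Inverting the small part by a Neumann series reduces the invertibility of $1-\mathcal RG$ to the nonvanishing of a holomorphic scalar function. This function converges uniformly to
$$
\Delta(\zeta)=1-\hat R^0(\zeta;0)/r(0)=1-\zeta+O(\kappa).
$$
By Rouché's theorem it has exactly one zero in $|\zeta|\le3$, and this zero is simple. It lies at $\zeta=1$, because $\dot x^*$ solves the linearized equation.

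Thus $(1-\mathcal RG)^{-1}$ has a single simple pole, whose residue has range spanned by $\dot x^*$. Applying it to the equation for $\xi-\xi_{\rm free}$ shows that every solution is a multiple of $\dot x^*$ plus $O(2^{-t/H})$. The same holds for the whole state, which is obtained by filtering. Since $\dot x^*$ vanishes at the gates, the first two claims follow.

For the same reason the pole is absent from $\sum_j\Gamma_j\zeta^j$. On $|\zeta|=2$, its $(q,p)$ entry converges to
$$
\hat R^0(\zeta;s_q-s_p)+\frac{\hat R^0(\zeta;s_q)\,\hat R^0(\zeta;-s_p)}{r(0)\Delta(\zeta)} .
$$
The second term is zero, because $s_q<-\sigma$. Cauchy's estimate completes the proof. ∎

### 4.3 Nonlinear responses at the extrema

The carrier spends a time of order $\eta^{1/2}$ within $\eta$ of an extreme value. At a transversal crossing of the same level it spends only a time of order $\eta$. A step in the sigmoid of width $\eta$ and height $\eta^{1/2}$ therefore has a finite gain at the extremum, and a vanishing gain elsewhere. We now determine which responses this produces.

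For smooth $h$ vanishing near $-\infty$, define Abel's operator by
$$
\mathcal Ah(\xi)=\int_0^\infty h(\xi-u)\,u^{-1/2}du .
$$
It satisfies $\mathcal A^2h(\xi)=\pi\int_{-\infty}^\xi h$. A smooth function $f$ is *admissible* on a compact interval $E$, for a maximum, if $f'=\mathcal Ah$ on $E$ for some smooth, compactly supported $h\ge0$. For a minimum we require this of $-f(-\xi)$. Admissibility is preserved by sums, and by increasing affine changes of argument and value.

**Lemma 3.** *The following hold for either type of extremum.*

(i) *The function $\xi+\varphi(\xi)$ is admissible on $E$ if $\varphi$ is small enough in $C^2$ on the $1$-neighborhood of $E$.*

(ii) *Let $\delta>0$, let $v_n$ be finitely many distinct interior points of $E$, and let $\varphi_n$ be admissible on $E_n$. For all small $\delta'>0$ there is an $f$, admissible on $E$, such that*
$$
f(v_n+\delta'\xi)=\delta\,(v_n+\delta'\xi)+\delta'\varphi_n(\xi)\qquad(\xi\in E_n).
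$$

*Proof.* We treat a maximum, and write $E=[e_-,e_+]$.

(i) Let $\chi_0$ be a smooth nondecreasing transition from $0$ to $1$, completed before $e_--2$. Let $\chi_1$ be such a transition within $[e_--1,e_-]$. Put
$$
h=\pi^{-1}\mathcal A\chi_0'+\pi^{-1}\mathcal A(\chi_1\varphi')' .
$$
Then $\mathcal Ah=1+\varphi'$ on $E$. The first term of $h$ is nonnegative, and has a positive lower bound on $[e_--1,e_++1]$. The second is small on that interval and vanishes to its left. Cutting $h$ off to the right of $e_+$ proves (i).

(ii) Extend $\varphi_n$ to $\mathbb R$ by $\varphi_n'=\mathcal Ah_n$. Its $i$th derivative is $O(|\xi|^{1/2-i})$ at infinity. Hence $\Phi_n(\xi)=\delta'\varphi_n((\xi-v_n)/\delta')$ is admissible on $E$, and is $O(\sqrt{\delta'})$ in $C^2$ on compact sets avoiding $v_n$. Take cutoffs $\chi_n$ with disjoint supports, equal to $1$ near $v_n$, and put
$$
f=\delta\xi+\sum_n\chi_n\Phi_n=\sum_n\Phi_n+\Big[\delta\xi-\sum_n(1-\chi_n)\Phi_n\Big].
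$$
The bracket is admissible by (i). ∎

Given smooth functions $f=(f_1,\dots,f_M)$, the *impulsive system* is the linearized network in which gate $p$ emits $f_p(\xi_{n,p})$ in every layer. Let $P_f:Y\to Y$ be its evolution over time $2H$, projected along $\dot X^*$. The projection does not affect later readings.

**Lemma 4.** *Fix $\rho$, and let each $f_p$ be admissible on $E$ for gate $p$. Let $2nH>\tau_{\max}+1$. Consider a box in $Y$ on which all readings of the impulsive system in the first $2n$ layers lie in $E$.*

*Then there are $X^0\in Y$ and sigmoids $S_\eta\to S$ uniformly, equal to $S$ outside a bounded set, with the following property. In the coordinates $X\mapsto X^*+\eta(X^0+X)$, the return map of the reduced network after $n$ periods converges to $P_f^n$ in $C^1$ on the box as $\eta\to0$.*

*Proof. One gate.* Consider a maximum at time $t_*$, with value $v$ and $\ddot x^*(t_*)=-2c_*$. Let $f'=\mathcal Ah$ be the derivative of the desired response, and put $\mathcal H(\xi)=c_*^{1/2}\int_{-\infty}^\xi h$. Take a smooth, compactly supported $\chi$, equal to $1$ near $0$, with $\int_0^\infty\chi=0$. Add to $S$ the function
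$$
p_\eta(x)=\eta^{1/2}\,\mathcal H\Big(\frac{x-v}\eta\Big)\,\chi\Big(\frac{x-v}{C_*\eta^{1/2}}\Big).
$$
For a large fixed $C_*$ we have $p_\eta'>-S'(v)/2$, so the sum is a sigmoid when $\eta$ is small.

Let $\xi$ range over a bounded set of $H^1$, which is bounded and equicontinuous. Let $g$ range over a bounded set of Lipschitz functions. Near $t_*$, the cutoff equals $1$ wherever $p_\eta(x^*+\eta\xi)\ne0$. Substituting $t=t_*+\eta^{1/2}u$ leaves a bounded range of $u$, and gives
$$
\eta^{-1}\!\int g\,p_\eta(x^*+\eta\xi)\,dt\;\longrightarrow\;g(t_*)\int\mathcal H\big(\xi(t_*)-c_*u^2\big)\,du=g(t_*)\tilde f(\xi(t_*)),
$$
where $\tilde f'=\mathcal Ah$. The convergence is uniform. The same substitution gives convergence of the derivative in $\xi$, in operator norm.

By Lemma 1(iii), all other visits to the level $v$ are transversal. The slope $|p_\eta'|$ is $O(\eta^{-1/2})$ on an interval of length $O(\eta)$, is $O(1)$ on one of length $O(\eta^{1/2})$, and vanishes elsewhere. At a transversal crossing the derivative in $\xi$ of the integral is therefore $O(\eta^{1/2})$, and we may set $\xi=0$. Now change variables to $x$, and use
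$$
\int p_\eta\,dx=O(\eta^{3/2}),\qquad\int|x-v|\,|p_\eta|\,dx=O(\eta^{3/2}).
$$
The crossing contributes $O(\eta^{1/2})$. In both cases, $\eta^{-1}p_\eta(x^*+\eta\xi)$ and its derivative in $\xi$ stay bounded in $L^1$.

*The evolution.* Make this change, reflected for minima, at all $2M$ gates of a period. Their values are distinct. Let $\mathcal N_\eta(\xi)$ be the result of passing
$$
\eta^{-1}[S_\eta(x^*+\eta\xi)-S(x^*)]
$$
through the filter of population $0$, whose impulse response is Lipschitz.

By the preceding estimates, $\mathcal N_\eta(\xi)$ and its derivative in $\xi$ converge uniformly in time to their impulsive counterparts. Their time derivatives are bounded in variation. The inequality $\|u'\|_2^2\le C\|u\|_\infty\|u'\|_{BV}$ then shows that $\mathcal N_\eta$ converges in $C^1$ on bounded sets, as a map from $H^1$ to $H^1$.

Both loops have positive delay, so a fixed number of Picard iterations gives the exact solution on a bounded time interval. The rescaled solutions therefore converge in $C^1$ with respect to the initial state. Their time derivatives in the final state also converge, because $x^*$ is then away from the gate values.

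*The return time.* Write the elapsed time as $2nH+\eta\vartheta$, with $\vartheta$ bounded. The rescaled final state converges in $C^1$, as a function of $(\vartheta,X)$, to the impulsive final state plus $\vartheta\dot X^*$. Indeed, second time derivatives of the rescaled solution are $O(\eta^{-1/2})$, and enter the $\vartheta$-derivative with a factor $\eta$. The variation bound makes small time shifts uniformly continuous in $H^1$, which controls the $X$-derivative. Solving for $\vartheta$ by the implicit function theorem gives the projection along $\dot X^*$.

*Constant terms.* So far $\tilde f_p$ equals $f_p$ on $E$ only up to a constant. Since $1-U$ is invertible, the impulsive system that emits just these constants has a fixed point $X^0$. Translate each $\mathcal H$ by the value of the corresponding solution at its gate. This leaves the constants unchanged, and subtracting $X^0$ gives $P_f$. ∎

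## 5. Oscillations of arbitrary complexity

Lemmas 2 and 4 lead to the recurrence
$$
\xi_n=Af(\xi_{n-1})-Bf(\xi_{n-k}),\qquad\xi_n\in\mathbb R^M, \tag{10}
$$
where $f$ acts componentwise. In Sec. 5.1 two gates generate a subharmonic, which allows the others to respond differently in different layers. Section 5.2 uses this freedom to compute, and Sec. 5.3 realizes $F$ in (10). Section 5.4 transfers the result to the network.

As the state of (10) we take the sequence $u=(u_n)_{n\ge0}$ of readings due to past emissions. These sequences lie in the Banach space $\mathcal U$ with norm $\sup_n2^n|u_n|$. For any response sequence $\Gamma$, one layer acts by
$$
(\Pi_\Gamma u)_n=u_{n+1}+\Gamma_{n+1}f(u_0). \tag{11}
$$
Equation (10) corresponds to $\Gamma=\Gamma^0$.

### 5.1 Emergence of a subharmonic

Set $f_3=0$. By (9), gates 1 and 2 then receive nothing from the other gates.

**Lemma 5.** *Fix $M$, and let $\kappa$ be small enough. For every large $N$ there are $g_1,g_2>0$ such that (10), with $f_1=g_1\xi$, $f_2=g_2\xi$, and the other $f_p=0$, has an $N$-periodic solution*
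$$
v_n=\operatorname{Re}\big(Ve^{-2\pi in/N}\big)
$$
*that takes $N$ distinct values at each gate. The recurrence becomes exponentially stable when both gains are multiplied by a number slightly below $1$.*

*Proof.* Put $u_i=1/g_i$, and
$$
a(\zeta)=A_{11}\zeta-B_{11}\zeta^k,\qquad b(\zeta)=B_{12}\zeta^k(A_{21}\zeta-B_{21}\zeta^k).
$$
For a solution $V\zeta^{-n}$, the emission amplitudes $y_i=g_iV_i$ satisfy
$$
(u_1-a)y_1=-B_{12}\zeta^ky_2,\qquad(u_2-a)y_2=(A_{21}\zeta-B_{21}\zeta^k)y_1. \tag{12}
$$
The characteristic equation is $(u_1-a)(u_2-a)+b=0$.

At $\zeta=e^{2\pi i/N}$, its imaginary and real parts determine $u_1+u_2$ and $u_1u_2$. As $N\to\infty$,
$$
u_1+u_2\to2a(1)+\frac{b'(1)}{a'(1)},\qquad(u_1-u_2)^2\to\Big[\frac{b'(1)}{a'(1)}\Big]^2+4b(1)>0 .
$$
Hence the $u_i$ are real and equal $A_{11}+O(\sqrt\kappa)$. The characteristic polynomial is close to $A_{11}^2(1-\zeta)^2$, so $e^{\pm2\pi i/N}$ are its only zeros in $|\zeta|\le2$.

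The product of these two zeros depends smoothly on the coefficients, and equals $u_1u_2/A_{11}^2$ when $B=0$. For small $\kappa$ it therefore increases when both $u_i$ are multiplied by a number slightly above $1$. The zeros remain complex conjugates, so they leave the closed unit disk. This gives stability.

By (12), both $y_i$ are nonzero, and $y_1/y_2=O(\sqrt\kappa)$ for large $N$. For $p\ge3$ it follows that $V_p=\zeta y_2[A_{p2}+O(\sqrt\kappa)]$. This is nonzero, because the spacing of the gates bounds $A_{p2}$ below independently of $\kappa$. For all but finitely many overall phases of $V$, the $N$ values at each gate are then distinct. ∎

Fix an interval $E$ containing all the $v_{n,p}$ in its interior. By Lemma 3(i), we can alter $f_1$ and $f_2$ admissibly so that they keep their values at the points $v_{n,p}$, and are affine near them with the slightly reduced slopes of Lemma 5. Let $\Lambda$ be the $N$th power of the linear map (11) with $\Gamma=\Gamma^0$, these slopes, and no other emissions. Its spectral radius is less than $1$.

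A *program* assigns an admissible function $\varphi_{n,p}$, on some compact interval, to each gate $p\ge4$ and each layer $n$ modulo $N$. A gate is *active* in a layer if its function is not zero. The *programmed recurrence* is (10) with these functions, with $f_3=0$, and with the reduced linear gains at gates 1 and 2.

Every program can be carried out by the autonomous recurrence. First give the gates $p\ge4$ a small linear gain $\delta>0$. The sinusoidal solution $v_n$ changes continuously, and its values remain distinct. Then apply Lemma 3(ii) at each of these gates. In the variables
$$
(\xi_n-v_n)/\delta', \tag{13}
$$
Eq. (10) is exactly the programmed recurrence with $\varphi_{n,p}(\xi)+\delta\xi$ in place of $\varphi_{n,p}(\xi)$. As $\delta\to0$, the extra term tends to zero in $C^1$ on bounded sets.

### 5.2 Operations performed by the two loops

Let $M=2n_r+2$, and call the gates $p_i=2i+2$, for $1\le i\le n_r$, *registers*. A layer *holds* $z\in\mathbb R^{n_r}$ if its readings at the registers are $\kappa_iz_i$, where the $\kappa_i>0$ are scales attached to that layer.

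**Lemma 6.** *Any composition of the following operations can be approximated in $C^1$, on any compact set, by a program that uses $2k$ layers per operation:*

(O1) *$z\mapsto(h_1(z_1),\dots,h_{n_r}(z_{n_r}))$, with arbitrary smooth $h_i$;*

(O2) *addition of a positive multiple of $z_i$ to $z_{i+1}$;*

(O3) *$z\mapsto(z_2,\dots,z_{n_r},0)$.*

*Only registers are active in the first layer, and no gate $p\geq4$ is active in the last $k-1$ layers. The initial and final scales can be taken equal.*

*Proof.* We use two kinds of step, each leading from layer $n$ to layer $n+k$.

*Linear step.* The registers in layer $n$ emit $a_iz_i$, with $a_i>0$, and the next $k-1$ layers are inactive. Gate $q$ in layer $n+k$ reads $-\sum_jB_{qp_j}a_jz_j$. By (9), for $q=p_i$ or $q=p_i-1$ the terms present are exactly those with $j\le i$.

If all ratios $a_i/a_{i+1}$ tend to zero, the term $j=i$ dominates. With suitable scales the step tends to $z\mapsto-z$, read either at the same gates or one gate earlier. If one ratio $a_i/a_{i+1}$ is held fixed, entry $i+1$ instead tends to $-(z_{i+1}+cz_i)$, with any chosen $c>0$.

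*Nonlinear step.* The registers in layer $n$ again emit $a_iz_i$, with all ratios tending to zero. Register $i$ in layer $n+1$ reads $A_{11}a_i[z_i+o(1)]$. If $k=3$, it passes this on with gain $1/A_{11}$. In layer $n+k-1$, write its reading as $A_{11}a_i\tilde z_i$, and let it emit
$$
a_i\,\frac{B_{11}}{A_{11}}\,[\tilde z_i+\beta h_i(\tilde z_i)].
$$
By Lemma 3(i) this is admissible for a small $\beta>0$, which we fix before the ratios. In layer $n+k$ the linear terms carried by the two loops cancel, leaving
$$
a_i[\beta B_{11}h_i(z_i)+o(1)].
$$
Thus the step approximates an arbitrary componentwise map, although every response is nondecreasing.

*Composition.* Operation (O1) is a nonlinear step with $-h_i$, followed by a linear step. Operation (O2) consists of two linear steps. For (O3), leave register 1 inactive and take two linear steps, each read one gate earlier. The reading at $p_{n_r}$ is then a linear function of $z$, and represents a number close to zero when its scale is large.

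The intermediate layers of a step send signals through $B$ only to the intermediate layers of the next step. These are inactive, because a nonlinear step is always followed by a linear one. The operations therefore compose without interference. The initial scales enter only through the gains in the first layer, and can be matched to the final ones. ∎

Conjugating (O2) by a sign change from (O1) allows negative multiples. The resulting shears generate all lower triangular matrices with unit diagonal.

### 5.3 Realization of a prescribed map

Let $\mathcal U_0$ be the span of the sequences $(\Gamma^0_{n+j}y)_{n\ge0}$, with $1\le j\le k$ and $y\in\mathbb R^M$. These are the states that past emissions can produce.

**Lemma 7.** *Given $F$ and $\varepsilon$, there is an $M$ such that the following holds for every small $\kappa$. For suitable functions $f_p$, admissible on a compact interval $E$, an even iterate of $\Pi_{\Gamma^0}$ $\varepsilon$-realizes $F$. The center of the box and its $z$-directions lie in $\mathcal U_0$. All readings along the way lie in a compact subset of the interior of $E$.*

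*Proof. Design of the program.* By approximation we may assume that $F$ is a polynomial. Powers of linear forms span the polynomials, so there are vectors $\ell_i,b_i\in\mathbb R^d$ and scalar polynomials $F_i,F_i^0$ with
$$
F(z)=\sum_{i=1}^{n_h}F_i(\ell_i\cdot z)\,b_i,\qquad z=\sum_{i=1}^{n_h}F_i^0(\ell_i\cdot z)\,b_i .
$$

The subharmonic is only weakly stable. We compensate by applying $F$ once and then the identity $J-1$ times, under the control of a counter. Choose $C_0>2$ larger than all $|\ell_i\cdot z|$ on a neighborhood of the unit ball and its image under $F$. The counter has the nominal values $3C_0j$, for $0\le j<J$. Choose smooth $h_i$ such that, for $|u|\le C_0$,
$$
h_i(3C_0j+u)=\begin{cases}F_i(u),&j=0,\\ F_i^0(u),&0<j<J.\end{cases}
$$

Use $n_r=2d+n_h+3$ registers. The first $d+1$ hold $z$ and the counter $c$. The program has five stages.

1. Round $c$ to its nominal value, by a smooth function that is constant within distance $2$ of each such value. Set all later registers to zero.
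2. Write the numbers $\ell_i\cdot z+c$, and $c$ itself, into the next $n_h+1$ registers.
3. Apply the $h_i$, and advance the copy of the counter cyclically.
4. Write $\sum_ih_ib_i$ and the new counter into the last $d+1$ registers.
5. Shift these to the first $d+1$ registers by (O3).

Stages 1 and 3 are of type (O1), and stages 2 and 4 are unit lower triangular. The resulting map $T$ satisfies
$$
T^J(z,z')=(F(z),0)\qquad\text{near }|z|\le1,\ |z'|_\infty\le1,
$$
where $z'$ collects the counter and the remaining registers.

Neither $M$ nor the number of operations depends on $J$. We can therefore choose $\kappa$ first. Next choose a large multiple $N$ of $2k$, padding the program with identity operations, and construct the subharmonic of Sec. 5.1. Then choose $J$ so that $\|\Lambda^J\|$ and $2^{-J}$ are small compared with $\varepsilon$. Finally, use Lemma 6 to implement a map $\tilde T$ whose $J$th iterate is $C^1$-close to $T^J$.

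*Choice of coordinates.* Let $\Phi$ be the $N$-layer map of the programmed recurrence on $\mathcal U$, and let $\pi u\in\mathbb R^{n_r}$ be the vector held in the first layer. Let $\mathcal U_1$ consist of the sequences $(u_0,0,0,\dots)$ with $u_{0,1}=u_{0,2}=0$, and let $\mathcal U_2$ be its coordinate complement.

The last $k-1$ layers of the program are inactive, and gates $p\ge4$ do not reach gates 1 and 2. Hence
$$
\Phi(u)-\Lambda u\in\mathcal U_1,\qquad\Lambda\,\mathcal U_1=0,\qquad\pi\Phi=\tilde T\pi\ \text{ on }\mathcal U_1 . \tag{14}
$$
The matrix $(B_{p_ip_j})$ is triangular and invertible. Thus $\pi$ has a right inverse $\iota$ with values of the form $(By,0,0,\dots)$, where $y$ is supported on the registers. These values lie in $\mathcal U_0\cap\mathcal U_1$. Write
$$
u=\iota(z,z')+w_1+w_2,\qquad w_1\in\mathcal U_1\cap\ker\pi,\quad w_2\in\mathcal U_2 ,
$$
and give $w=(z',w_1,w_2)$ the norm $\max(|z'|_\infty,\ \|w_1\|/C',\ C''\|w_2\|)$.

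The map $\Phi^J$ does not depend on $w_1$, which consists of readings at inactive gates. When $w_2=0$, its $(z,z')$ component is $\tilde T^J$. Its $w_1$ component is then a fixed smooth function of $(z,z')$, which is small in the new norm when $C'$ is large. Taking $C''$ large next makes the dependence of these components on $w_2$ small in $C^1$. By (14), the $w_2$ component is the projection of $\Lambda^Jw_2$, and is small by the choice of $J$.

Thus $\Phi^J$ $\varepsilon$-realizes $F$. Choosing $\delta$ and then $\delta'$ small in (13) gives the same for $\Pi_{\Gamma^0}^{NJ}$. The center of the box becomes the state of the periodic solution $v_n$, which lies in $\mathcal U_0$. ∎

### 5.4 Proof of the theorem

Fix $M$, $\kappa$, and $f$ as in Lemma 7, with a small fraction of $\varepsilon$ as the accuracy. None of them depends on $\rho$. Write the coordinates of that lemma as $u=u^*+\iota_0z+w$, where $\pi_0\iota_0$ is the identity and $w\in\ker\pi_0$.

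*The impulsive system.* Let $\mathcal C:Y\to\mathcal U$ send a state to the readings of its unforced linearized solution. This map is bounded, by Lemma 2 and the uniform boundedness principle. Superposition gives
$$
\mathcal CP_f=\Pi_\Gamma^2\,\mathcal C. \tag{15}
$$

Each element of $\mathcal U_0$ is produced by emissions in the preceding $k$ layers. Making the same emissions in the linearized network gives a state of $Y$ whose readings tend to that element as $\rho\to0$, by Lemma 2. We thus obtain $X_\rho\in Y$ and linear maps $\iota_\rho:\mathbb R^d\to Y$ with
$$
\mathcal CX_\rho\to u^*,\qquad\mathcal C\iota_\rho\to\iota_0 .
$$
Normalize $\iota_\rho$ so that $\pi_0\mathcal C\iota_\rho$ is the identity. Use the coordinates
$$
X=X_\rho+\iota_\rho z+w,\qquad w\in W=\ker\pi_0\mathcal C,\qquad\|w\|=\max\big(\|\mathcal Cw\|,\ \beta\|w\|_U\big).
$$
Here $\|\mathcal Cw\|$ is the norm from Lemma 7, and $\|\cdot\|_U$ is an equivalent norm on $Y$ in which $\|U\|\le1/2$.

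Put $n=NJ/2$, and let $(z^+,w^+)$ be the coordinates of $P_f^n(X)$. By (15) and Lemma 2, the pair $(z^+,\mathcal Cw^+)$ differs by $o(1)$ in $C^1$ from the map of Lemma 7 evaluated at $(z,\mathcal Cw)$. This holds uniformly in $\beta$. Fix $\rho$ so that this error, and the distance from $S$ to $\tanh(x/\rho)$, are both small.

All emissions depend only on $(z,\mathcal Cw)$. Hence $w^+$ equals $U^nw$ plus a function of $(z,\mathcal Cw)$ whose $C^1$ bound in $\|\cdot\|_U$ is independent of $\beta$. The second part of the norm of $w^+$, and of its derivative, is therefore at most $2^{-n}+O(\beta)$. For small $\beta$, the map $P_f^n$ $\varepsilon$-realizes $F$.

*The network.* By Lemma 4, the same holds for the return map of the reduced network after $n$ periods, with the sigmoid $S_\eta$ for small $\eta$. Section 3.3 transfers this to the full network (1).

It remains to check that this is the first return. The solution stays close to the carrier, so it can meet the box only after a time close to $2jH$. Suppose $0<j<n$. If $N$ does not divide $2j$, gate 1 has a reading close to $v_{2j,1}$, whereas on the box its reading is close to $v_{0,1}$. If $N$ divides $2j$, the counter is close to a nonzero nominal value, whereas on the box its modulus is at most $1+o(1)$. Neither argument uses the bound on $z$. This proves (c). ∎

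## 6. Summary and discussion

We have classified strongly connected anatomies by the dynamics that they permit in delayed mean-field models with increasing responses and filters of order at least two. The main findings are listed below.

*Outcomes*

(i) The cases covered by monotone systems theory and by the Poincaré–Bendixson theorem are the only ones in which the anatomy restricts the return maps that can be approximated. With adjustable strengths and inputs, two adjustable delays, and one adjustable sigmoid, every other anatomy approximates all of them.

(ii) In the BGTCS, the indirect loop is enough when combined with the direct, hyperdirect, or corticothalamic loop. So is the STN-GPe loop with intrapallidal inhibition. This gives a precise form to the emphasis of van Albada et al. (2009) on interacting circuits. In a two-loop network, cutting a connection that belongs only to $C_2$ leaves one negative loop, whose steady-state-free limit sets are periodic orbits.

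(iii) The second loop can be arbitrarily weak relative to the first. The waveform is then close to a square wave passed through the filters of the first loop. Its dominant frequency and phase relationships identify the clock, but place no bound on the dimension of the attractor.

*Wider context and future directions*

The theorem describes what an anatomy permits, and makes no claim about physiological parameter values. The loop delays are long compared with the filter time constants, and their ratio is close to 2 or 3. The prescribed dynamics have small amplitude, and would be obscured by comparably small noise. The altered sigmoid is uniformly close to a logistic function, but its slope need not be close to the logistic slope. Any bound on dynamical complexity in case (c) must therefore use information beyond the graph, such as bounds on delays and slopes.

Three questions remain. The first is which attractors two loops can support when every sigmoid is exactly logistic. The second is whether the prescribed dynamics can have an amplitude comparable with that of the carrier. The third concerns anatomies that are not strongly connected, where one component can force another and a different classification is needed.

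## References

Appeltant L, et al. (2011) Information processing using a single dynamical node as complex system. Nat Commun 2:468.

Bastos de Figueiredo JC, Diambra L, Glass L, Malta CP (2002) Chaos in two-loop negative feedback systems. Phys Rev E 65:051905.

Faria T, Magalhães LT (1995) Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points. Proc R Soc Edinburgh A 125:759–776.

Funahashi K, Nakamura Y (1993) Approximation of dynamical systems by continuous time recurrent neural networks. Neural Netw 6:801–806.

Glass L, Malta CP (1990) Chaos in multi-looped negative feedback systems. J Theor Biol 145:217–223.

Hirsch MW (1988) Stability and convergence in strongly monotone dynamical systems. J Reine Angew Math 383:1–53.

Hirsch MW, Pugh CC, Shub M (1977) Invariant Manifolds. Lecture Notes in Mathematics 583, Springer.

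Lani-Wayda B, Walther H-O (1996) Chaotic motion generated by delayed negative feedback. Part II: Construction of nonlinearities. Math Nachr 180:141–211.

Lücken L, Pade JP, Knauer K, Yanchuk S (2013) Reduction of interaction delays in networks. EPL 103:10006.

Mallet-Paret J, Sell GR (1996) The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. J Differ Equ 125:441–489.

Mallet-Paret J, Smith HL (1990) The Poincaré–Bendixson theorem for monotone cyclic feedback systems. J Dyn Differ Equ 2:367–421.

Rybakowski KP (1994) Realization of arbitrary vector fields on invariant manifolds of delay equations. J Differ Equ 114:222–231.

Smith HL (1995) Monotone Dynamical Systems. American Mathematical Society.

Stelzer F, Röhm A, Vicente R, Fischer I, Yanchuk S (2021) Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. Nat Commun 12:5164.

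Thomas R (1981) On the relation between the logical structure of systems and their ability to generate multiple steady states or sustained oscillations. Springer Ser Synergetics 9:180–193.

Vakulenko SA (2000) Dissipative systems generating any structurally stable chaos. Adv Differ Equ 5:1139–1178.

van Albada SJ, Gray RT, Drysdale PM, Robinson PA (2009) Mean-field modeling of the basal ganglia-thalamocortical system. II. Dynamics of parkinsonian oscillations. J Theor Biol 257:664–688. arXiv:1801.01821.

Zang J, Liu S, Helson P, Kumar A (2023) Structural constraints on the emergence of oscillations in multi-population neural networks. arXiv:2302.14157.
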